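# Counting overlapping bi-cliques beyond the singular value bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weber proposed to count the clusters of a bipartite graph by counting large singular values. We determine how far his guarantee can be improved. The clusters are bi-cliques which may share vertices but not edges, and which need not cover all vertices. Each has a private core whose shorter side is at least $r$ and whose longer side is at least $c$. An adversary flips at most $d$ entries in every row and column of the adjacency matrix.

Weber's rule is correct if $2d$ is below the geometric mean of $r$ and $c$. We show that no preset bound on the singular values does better. However, the data always determine the number of clusters if and only if $2d$ is below the *arithmetic* mean. The minimum and the maximum of $r$ and $c$ are the exact thresholds for determining, respectively, the clusters themselves and their number up to a constant factor. The number of clusters can be computed in polynomial time if $4d<c$ or $5d<r+c$. None of these bounds depends on the number of clusters or on the amount of overlap.

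**Keywords:** cluster algorithms, bipartite graphs, number of clusters, singular values, adversarial errors

**MSC:** 62H30, 05C70, 15A18

**Contents**

1. Introduction – How many errors does a block structure survive?
2. Block systems and the number of clusters
3. Cluster algorithms
4. Conclusion

## 1 Introduction – How many errors does a block structure survive?

**Bi-clustering by singular values.** In [11], Weber extended the simplex approach of Perron cluster analysis to bipartite graphs with overlapping bi-cliques. His method needs the number $s$ of clusters. He obtains it by counting the singular values of the adjacency matrix above a preset bound MINVALUE, and he proves that this count tolerates a certain number of errors per row and column. We ask whether the limit of this tolerance lies in the proof, in the singular values, or in the data.

**The model.** A *block system* consists of $s\ge0$ pairwise disjoint nonempty rectangles $P_i\times Q_i$, where $P_i$ is a set of rows and $Q_i$ is a set of columns. Its matrix $\widetilde A$ equals 1 on these blocks and 0 elsewhere. A row or column may meet any number of blocks, including none. The *pure* rows and columns of block $i$ are

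$$R_i=P_i\setminus\bigcup_{j\ne i}P_j,\qquad C_i=Q_i\setminus\bigcup_{j\ne i}Q_j,$$

and $R_i\times C_i$ is its *core*.

Fix integers $1\le r\le c$ and $d\ge1$. A block is *wide* if $|R_i|\ge r$ and $|C_i|\ge c$. It is *tall* if $|R_i|\ge c$ and $|C_i|\ge r$. In an *$(r,c)$-system*, every block is wide or tall. In a term-document matrix, for instance, a topic may have many terms of its own or many documents of its own.

A *line* is a row or a column. Let $\operatorname{dist}(A,B)$ be the largest number of entries in one line at which $A$ and $B$ differ. An *explanation* of a 0/1 matrix $A$ is an $(r,c)$-system with $\operatorname{dist}(A,\widetilde A)\le d$. We ignore the numbering of the blocks. We write $J_{a,b}$ for the $(a,b)$-matrix of ones and $A(x,:)$ for row $x$ of $A$.

**Weber's bound.** For any explanation we have $\|A-\widetilde A\|_2\le d$ and $\operatorname{rank}\widetilde A=s$. The cores form a block diagonal submatrix of $\widetilde A$, so $\sigma_s(\widetilde A)\ge\sqrt{rc}$. This gives the estimates of [11, Lemmas 2.7 and 2.8]:

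$$\sigma_{s+1}(A)\le d,\qquad \sigma_s(A)\ge\sqrt{rc}-d. \tag{1}$$

Hence MINVALUE $=d$ yields the correct count if $2d<\sqrt{rc}$.

**Four means.** The geometric mean turns out to be the second of four exact thresholds,

$$\min(r,c)\ \le\ \sqrt{rc}\ \le\ \frac{r+c}{2}\ \le\ \max(r,c).$$

**Theorem 1.1** *Consider all 0/1 matrices $A$, of all sizes, which have an explanation.*

*(a) The explanation is always unique if and only if $2d<r$.*

*(b) There is a bound* MINVALUE*, depending only on $r,c,d$, such that the number of singular values above it always equals the number of blocks, if and only if $2d<\sqrt{rc}$.*

*(c) Two explanations of the same matrix always have the same number of blocks if and only if $2d<(r+c)/2$.*

*(d) If $(r+c)/2\le 2d<c$, these two numbers differ by a factor of at most 2, and the factor 2 occurs. If $2d\ge c$, their ratio is unbounded.*

The sufficiency in (b) is Weber's. Our main result is (c). It improves his tolerance by the factor $(r+c)/(2\sqrt{rc})$, which is unbounded, and it shows that no method can go further.

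**Example 1.2** *Let $r=4$ and $c=400$. The blocks are always determined only up to $d=1$, and a preset* MINVALUE *works up to $d=19$. The number of blocks is determined up to $d=100$. The algorithm of section 3.1 computes it up to $d=99$.*

**Earlier work.** Errors bounded per line also underlie the deterministic theory of low-rank plus sparse decompositions of Chandrasekaran et al. [4] and Hsu et al. [7]. That theory recovers the low-rank matrix itself, which is possible for all $(r,c)$-systems only if $2d<r$.

Ames and Vavasis [1] recover a single bi-clique under adversarial noise. Puleo and Milenkovic [10] give approximation algorithms for non-overlapping bi-clustering with errors counted per vertex. Pure rows are the basis of separable nonnegative matrix factorization [2, 5] and of simplex methods for random graphs [9]. For counting the blocks in the present model, we know of no earlier guarantee beyond (1).

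**Outline of this paper.** Section 2.1 proves (b) and shows that other uses of the singular values gain asymptotically nothing. Section 2.2 proves (c), (d) and the necessity in (a). Its central step is Lemma 2.3. Section 2.3 treats the rank under changes of arbitrary size. Section 3 contains three polynomial-time algorithms, the last of which proves the sufficiency in (a).

## 2 Block systems and the number of clusters

### 2.1 Singular values stop at the geometric mean

We take $d$ wide and $d$ tall blocks and couple them by errors. With Kronecker products and identity matrices, put

$$A_*=\begin{pmatrix} I_d\otimes J_{r,c} & J_{d,d}\otimes I_r\\ J_{d,d}\otimes I_c & I_d\otimes J_{c,r}\end{pmatrix}.$$

The off-diagonal parts have $d$ ones per line. So $A_*$ has an explanation with $2d$ blocks.

**Lemma 2.1** *Let $q=\sqrt{rc}$. Apart from zeros, the singular values of $A_*$ are*

$$q+d,\qquad q\ \ (2d-2\text{ times}),\qquad |q-d|,\qquad d\ \ (r+c-2\text{ times}).$$

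*If $2d\ge q$, then no preset* MINVALUE *always gives the number of blocks.*

**Proof:** Diagonalize $J_{d,d}$ by an orthogonal change of basis in the first Kronecker factor. Each of its $d-1$ zero eigenvalues contributes $\operatorname{diag}(J_{r,c},J_{c,r})$, with nonzero singular values $q,q$. After an exchange of the two column groups, the eigenvalue $d$ contributes the symmetric matrix

$$d\,I_{r+c}+\begin{pmatrix}0&J_{r,c}\\J_{c,r}&0\end{pmatrix}.$$

Its eigenvalues are $d+q$, $d-q$, and $d$ with multiplicity $r+c-2$.

If $2d\ge q$, then $|q-d|\le d$, so at most $2d-1$ singular values exceed $d$. A correct count for $A_*$ therefore requires MINVALUE $<d$. But $J_{d,d}$ is explained by the empty system and has the singular value $d$, which requires MINVALUE $\ge d$. □

Together with (1), this proves Theorem 1.1(b). One might hope that a gap criterion, or some other function of the whole spectrum, does better. The next statement limits all such rules.

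**Corollary 2.2** *If $2d=\sqrt{rc}$, there are two 0/1 matrices of the same size and with the same singular values which have explanations with different numbers of blocks. For arbitrary $r\le c$, such matrices exist whenever*

$$d\ge\left(\tfrac12+Kc^{-1/4}\right)\sqrt{rc},$$

*where $K$ is an absolute constant.*

**Proof:** Let $rc=4d^2$. At least one of the pairs $(r,9c/4)$, $(9r/4,c)$, $(3r/2,3c/2)$ is integral. Call it $(r',c')$, so that $r'c'=9d^2$.

Form the direct sum of $J_{r',c'}$, of $2d-2$ copies of $J_{r,c}$, and of $r+c-1$ copies of $J_{d,d}$. Regarding the last group as errors gives an explanation with $2d-1$ blocks. By Lemma 2.1, the nonzero singular values are those of $A_*$. Adding zero lines makes the sizes equal.

This construction does not use $r\le c$. In general we apply it to integers $r_1\ge r$, $c_1\ge c$ and $d_1$ with $r_1c_1=4d_1^2$.

- If $r\le\sqrt c$, take $j=\lceil\frac12\sqrt{c/r}\rceil$ and $(r_1,c_1,d_1)=(r,4j^2r,jr)$.
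- If $r>\sqrt c$, take $a=\lceil\sqrt r\rceil$, $b=\lceil\frac12\sqrt c\rceil$ and $(r_1,c_1,d_1)=(a^2,4b^2,ab)$.

In both cases $d_1\le(\frac12+O(c^{-1/4}))\sqrt{rc}$. □

### 2.2 The number of clusters survives up to the arithmetic mean

Two explanations of one matrix are at distance at most $2d$ from each other. We therefore compare block systems at a given integer distance $D$.

#### 2.2.1 Fewer bi-cliques cannot imitate the cores

**Lemma 2.3** *Let $\widetilde A$ be the matrix of an $(r,c)$-system with $s$ blocks. Let $B$ be the matrix of $t$ pairwise disjoint rectangles, which need not have cores, and let $\operatorname{dist}(\widetilde A,B)\le D$.*

*(i) If $D<c$, then $s\le2t$.*

*(ii) If $2D<r+c$, then $s\le t$.*

**Proof:** Give each block exactly one of the labels wide and tall, consistent with its size. Shrink its core to size exactly $r\times c$ or $c\times r$, respectively, and delete all other rows and columns. Now $\widetilde A$ is block diagonal with blocks $R_i\times C_i$. The rectangles of $B$ remain disjoint, and we discard those which have become empty. Below, "block" refers to $\widetilde A$ and "rectangle" to $B$.

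*Tails and heads.* For a column set $Q$ and a row set $P$, define

$$g_i(Q)=|Q\cap C_i|-|Q\setminus C_i|,\qquad h_i(P)=|P\cap R_i|-|P\setminus R_i|.$$

The function $g_i$ is additive on disjoint sets, and $|Q\,\triangle\,C_i|=|C_i|-g_i(Q)$. The rectangles meeting one row have disjoint column sets. Hence the error bound for a row $x\in R_i$ reads

$$\sum_{P\times Q:\ x\in P}g_i(Q)\ \ge\ |C_i|-D. \tag{2}$$

The corresponding inequality holds for columns and $h_i$. Since the cores are disjoint, we also have

$$g_i(Q)+g_j(Q)\le0,\qquad h_i(P)+h_j(P)\le0\qquad(i\ne j). \tag{3}$$

We say that $P\times Q$ has *tail* $i$ if $g_i(Q)>0$, and *head* $j$ if $h_j(P)>0$. By (3), a rectangle has at most one tail and at most one head. In both parts of the lemma $D<c$, so (2) and its column version give:

(∗) Every row of a wide block $i$ meets a rectangle with tail $i$. Every column of a tall block $j$ meets a rectangle with head $j$.

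Thus every block is a tail or a head of some rectangle. This proves (i).

*A tree.* Now assume $2D<r+c$ and $t<s$. Form a directed multigraph whose vertices are the blocks. A rectangle with a tail and a different head is an arc from the tail to the head. Any other rectangle with a tail or a head is a loop at that block.

Some connected component of the underlying undirected graph has fewer edges than vertices. This component is a tree, and in particular it has no loops. By (∗), it has at least two vertices. Every rectangle with its tail or head in this component is an arc of the tree.

*The leaves.* Let $i$ be a wide leaf. By (∗), its only arc $P\times Q$ has tail $i$, and $R_i\subseteq P$. The head $j$ of this arc satisfies

$$|R_j|\ge|P\cap R_j|>|P\setminus R_j|\ge|R_i|=r,$$

so $j$ is tall. Symmetrically, the only arc at a tall leaf comes from a wide block.

Let $j$ be the second vertex of a longest path in the tree. It is adjacent to a leaf, and at most one of its neighbours is not a leaf. After transposing, if necessary, we may assume that $j$ is tall. Then all leaves adjacent to $j$ are wide, and their arcs point to $j$.

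*Rows shared with a leaf.* Let $P\times Q$ be an arc from a leaf $i$ to $j$. We claim:

(∗∗) Every row $x\in P\cap R_j$ meets a rectangle with tail $j$.

Indeed, $P\times Q$ is the only rectangle on which $g_i$ is positive. So (2), applied to a row of $R_i$, gives $g_i(Q)\ge c-D$. By (3) and $2D<r+c$,

$$g_j(Q)\le D-c<r-D.$$

On the other hand, (2) applied to $x$ requires a sum of at least $|C_j|-D=r-D$. Hence $g_j$ is positive on another rectangle meeting $x$, as claimed.

*The contradiction.* For an arc with head $j$, the set $P\cap R_j$ is nonempty. So (∗∗) shows that there is an arc $P'\times Q'$ with tail $j$. It does not lead to a leaf. Therefore all other arcs at $j$ come from leaves, and $P'\times Q'$ is the only rectangle with tail $j$.

Since $g_j(Q')>0$, there is a column $y\in Q'\cap C_j$. By (∗), it meets a rectangle $P\times Q$ with head $j$, and this must be an arc from a leaf. Choose $x\in P\cap R_j$. By (∗∗), we have $x\in P'$. So $(x,y)$ lies in two different rectangles, which contradicts their disjointness. □

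**Corollary 2.4** *Suppose that $4d<r+c$ and that $A$ has an explanation with $s$ blocks. Then $s$ is the least number of disjoint rectangles whose matrix is within distance $d$ of $A$. In particular, all explanations of $A$ have $s$ blocks.*

**Proof:** Apply Lemma 2.3(ii) with $D=2d$. □

In the same way, Lemma 2.3(i) gives the factor 2 in Theorem 1.1(d).

#### 2.2.2 Ambiguous adjacency matrices

**Lemma 2.5** *If two 0/1 matrices are at distance at most $2d$, then some 0/1 matrix is within distance $d$ of both.*

**Proof:** The positions where they differ form a bipartite graph of maximum degree at most $2d$. By König's edge colouring theorem [8], its edges split into $2d$ matchings. Flip $d$ of these matchings in the first matrix. □

At the arithmetic mean, parts of a wide and a tall block can be fused into one block.

**Lemma 2.6** *Let $(r+c)/2\le D<c$. There are $(r,c)$-systems with two blocks and with one block whose matrices are at distance at most $D$.*

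**Proof:** The assumptions imply $r<D$. Take row groups $X_1,X_2,X_3$ of sizes $r,\ D,\ c-D$, and column groups $Y_1,\dots,Y_4$ of sizes $c-D,\ D,\ r,\ D-r$. With one entry for each pair of groups, define

$$\widetilde A=\begin{pmatrix}1&1&0&1\\0&0&1&1\\0&0&1&1\end{pmatrix},\qquad B=\begin{pmatrix}0&1&1&1\\0&1&1&1\\0&0&0&0\end{pmatrix}.$$

The first matrix has two blocks, which share the columns $Y_4$. Their cores are $X_1\times(Y_1\cup Y_2)$ and $(X_2\cup X_3)\times Y_3$, of sizes $r\times c$ and $c\times r$. The second matrix is a single wide block of size $(r+D)\times2D$.

The numbers of differences per row are $r+c-D,\ D,\ D$. Per column they are $r,\ D,\ r+c-D,\ c-D$. All are at most $D$. □

**Example 2.7** *For $r=1$, $c=3$ and $d=1$, the middle matrix is explained both by the two blocks on the left and by the single block on the right:*

$$\begin{pmatrix}1&1&1&0&1\\0&0&0&1&1\\0&0&0&1&1\\0&0&0&1&1\end{pmatrix},\qquad
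\begin{pmatrix}0&1&1&0&1\\0&1&0&1&1\\0&0&1&1&1\\0&0&0&0&1\end{pmatrix},\qquad
\begin{pmatrix}0&1&1&1&1\\0&1&1&1&1\\0&1&1&1&1\\0&0&0&0&0\end{pmatrix}.$$

**Sharpness of the thresholds.** Lemma 2.5 now supplies all remaining negative statements of Theorem 1.1.

- If $2d\ge r$, apply it to $J_{c+1,r}$ and to the same matrix with its last row set to zero. This gives a matrix with two different explanations.
- If $(r+c)/2\le2d<c$, apply it to the pair of Lemma 2.6 with $D=2d$. A direct sum of $t$ copies of the result has explanations with $t$ and with $2t$ blocks.
- If $2d\ge c$, apply it to $J_{r,c}$ and the zero matrix. A direct sum of $t$ copies has explanations with any number of blocks from 0 to $t$. All these blocks are wide.

Parts (c) and (d) are thereby proved. It is essential in (c) that the same $r$ and $c$ serve for all blocks.

**Example 2.8** *The blockwise condition $4d<|R_i|+|C_i|$ does not determine the count. Let $d=2$, and take a block diagonal matrix with blocks of sizes $2\times7$, $2\times7$ and $8\times1$. Split $R_3$ into halves $H_1,H_2$, and choose sets $C_i'\subset C_i$ of four columns for $i=1,2$. The two rectangles $(R_i\cup H_i)\times(C_i'\cup C_3)$ have cores of size $6\times4$, and their matrix is at distance 4 from the first one. Both systems satisfy the blockwise condition, and Lemma 2.5 applies to them.*

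### 2.3 Stability of the rank

The argument behind (1) shows that fewer than $\sqrt{rc}$ changes per line, each of size at most 1, cannot lower the rank of $\widetilde A$. For thin cores the rank is much more stable, and neither the size of the changes nor the field matters. We need a counting lemma.

**Lemma 2.9** *Let two finite lists of linear functionals on a finite-dimensional space $Z$ be given. For a subspace $U$, let $a(U)$ and $b(U)$ count the members of the first and second list which do not vanish identically on $U$. If $b(Z)>a(Z)-\dim Z$, then $b(U)\ge a(U)$ for some $U\ne0$.*

**Proof:** Choose a minimal subspace $U$ with $b(U)>a(U)-\dim U$. Then $U\ne0$. For a hyperplane $H$ of $U$, let $a_H$ and $b_H$ count the members whose restriction to $U$ has kernel $H$. Minimality gives

$$b(U)-b_H\le a(U)-a_H-\dim U+1\le b(U)-a_H .$$

So $b_H\ge a_H$. Now sum over the hyperplanes which occur as kernels. □

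**Theorem 2.10** *Let $\widetilde A$ be the matrix of an $(r,c)$-system with $s$ blocks, and let $2D<c$. Over any field, every matrix $B$ with $\operatorname{dist}(\widetilde A,B)\le D$ has rank at least $s$.*

**Proof:** Label $w$ blocks wide and the other $s-w$ blocks tall. Keep one pure row and $c$ pure columns of each wide block. Keep $c$ pure rows and one pure column of each tall block. With the wide blocks listed first, the remaining part of $B$ is

$$B'=\begin{pmatrix}X&F\\G&Y\end{pmatrix}.$$

Let $\gamma=\operatorname{rank}G$, and let $G_0$ consist of $\gamma$ independent rows of $G$. Consider the space of row vectors

$$Z=\{(\alpha,\beta):\ \alpha X=\beta G_0\},\qquad z=\dim Z.$$

Let $w_0$ be the number of coordinates $\alpha_i$ which do not vanish identically on $Z$. Since $\alpha$ determines $\beta$, we have $z\le w_0$.

We claim that $2z\le\gamma$. Suppose not. In Lemma 2.9, let the first list contain all coordinates of $(\alpha,\beta)$, and let the second contain each $\alpha_i$ twice. Then

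$$a(Z)-z\le w_0+\gamma-z<w_0+z\le 2w_0=b(Z).$$

We obtain a subspace $U\ne0$ on which $w'\ge1$ of the $\alpha_i$, and at most $2w'$ coordinates in all, do not vanish identically. The latter coordinates belong to at most $2w'$ rows of $B'$.

Take a column of one of the $w'$ corresponding wide blocks, say of block $i$. One of these rows must be changed in this column, for otherwise the column equation would read $\alpha_i=0$ on $U$. Counting changes gives $w'c\le2w'D$, a contradiction.

The claim and its transposed version yield

$$\operatorname{rank}\begin{pmatrix}X\\G\end{pmatrix}=w+\gamma-z\ge w+\frac\gamma2,\qquad \operatorname{rank}\begin{pmatrix}G&Y\end{pmatrix}\ge s-w+\frac\gamma2 .$$

By the Frobenius rank inequality, the sum of these two ranks is at most $\operatorname{rank}B'+\operatorname{rank}G$. Hence $\operatorname{rank}B'\ge s$. □

The constant 2 is optimal, since for $r=1$ Lemma 2.6 lowers the rank as soon as $2D\ge c+1$. For $4d<c$, the theorem shows that $s$ is the least rank of any matrix within distance $d$ of $A$.

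## 3 Cluster algorithms

The following routines take $A$ and $d$ as input, and the last one also takes $r$. They assume that $A$ has an explanation. The *weight* of a row is its number of ones.

### 3.1 Counting blocks of both orientations

Without errors, the cores are the minimal nonzero entries with respect to inclusion of rows and of columns. Such entries are called essential in Boolean matrix factorization [3]. We give a version of this notion which tolerates errors.

For rows, write $x\to x'$ if at most $2d$ columns $y$ have $A(x,y)=1$ and $A(x',y)=0$. Let $\preceq$ be the transitive closure of this reflexive relation. Define $\preceq$ for columns in the same way, and compare pairs $(x,y)$ componentwise. Two pairs are equivalent if each precedes the other.

Call $(x,y)$ *active* if the submatrix of $A$ on

$$\{x':x'\preceq x\}\times\{y':y'\preceq y\} \tag{4}$$

has a line with more than $d$ ones.

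**Theorem 3.1** *If $4d<c$, then the minimal active pairs form exactly $s$ equivalence classes.*

**Proof:** We use two facts and their analogues for columns.

1. If $x\in R_i$ and $x'\in P_i$, then $x\to x'$. Indeed, in $\widetilde A$ row $x$ is contained in row $x'$, and the two rows carry at most $2d$ errors.
2. If block $i$ is wide, $x\in P_i$ and $x\preceq x'$, then $x'\in P_i$. It suffices to check one step $x\to x'$. If $x'\notin P_i$, then at least $c-2d>2d$ columns $y\in C_i$ have $A(x,y)=1$ and $A(x',y)=0$.

Choose a pair $(x_i,y_i)$ in each core. We show that $(x,y)$ is active if and only if $(x_i,y_i)\preceq(x,y)$ for some $i$.

If $(x_i,y_i)\preceq(x,y)$, then by fact 1 the submatrix (4) contains the whole core of block $i$. So it has a line with at least $c-d>d$ ones. Conversely, if $(x,y)$ is active, then (4) contains a position $(x',y')$ of some block $i$. Fact 1 gives $(x_i,y_i)\preceq(x',y')\preceq(x,y)$.

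Finally, let $i\ne j$. If block $i$ is wide, fact 2 excludes $x_i\preceq x_j$. If it is tall, the column version excludes $y_i\preceq y_j$. So the $s$ chosen pairs are incomparable, and they represent the minimal classes. □

In MatLab style, the routine reads as follows.

```
function s = countblocks(A, d)
    % preorders, and one index for each equivalence class
    L = closure(A*(1-A)' <= 2*d);  [~,p] = unique(L,'rows');
    K = closure(A'*(1-A) <= 2*d);  [~,q] = unique(K,'rows');

    % active pairs
    Act = zeros(numel(p), numel(q));
    for i = 1:numel(p)
        for j = 1:numel(q)
            S = A(L(:,p(i)) > 0, K(:,q(j)) > 0);
            Act(i,j) = max([sum(S,1), sum(S,2)']) > d;
        end
    end

    % active classes with no other active class below them
    s = nnz(Act & (L(p,p)'*Act*K(q,q) == 1));

function L = closure(L)
    L = double(L);
    for t = 1:ceil(log2(size(L,1))), L = double(L*L > 0); end
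```

The proof does not use the disjointness of the blocks. Theorem 3.1 therefore also holds for bi-cliques which share edges, with $\widetilde A$ the matrix of their union and the same condition on the cores.

**Corollary 3.2** *For $(r,c)$-systems, the number of blocks can be computed in polynomial time if $4d<c$ or $2d<\sqrt{rc}$. This includes all cases with $5d<r+c$.*

**Proof:** Use Theorem 3.1 or (1). If $c\ge4r$, then $(r+c)/5\le c/4$. If $r\le c\le4r$, then $(r+c)/5\le\frac12\sqrt{rc}$. □

### 3.2 Search routine for representative rows

If all blocks are known to be wide, the fusion of Lemma 2.6 is excluded and the threshold rises to $2d<c$. In this range we can even find one pure row of each block. These are the representative rows required in [11].

Start with an empty list $S$, and visit the rows in order of increasing weight. Append row $x$ to $S$ unless there are coefficients $\alpha_l\ge0$ with

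$$\Big\|A(x,:)-\sum_{l\in S}\alpha_lA(l,:)\Big\|_1\le d\,\Big(1+\sum_{l\in S}\alpha_l\Big). \tag{5}$$

This is a linear feasibility problem. Testing rows by such programs is an idea from separable matrix factorization [2]. Here the tolerance grows with the coefficients.

**Theorem 3.3** *If all blocks are wide and $2d<c$, then $S$ ends up consisting of exactly one pure row of each block. If $2d\ge c$, the number of blocks is in general not determined, even among systems of wide blocks.*

**Proof:** A pure row of block $i$ has weight at most $|Q_i|+d$. A row in block $i$ and a further block has weight at least $|Q_i|+c-d$, so it is visited later.

Assume inductively that $S$ consists of the first pure row of each block for which a pure row has been visited. If all blocks containing $x$ are represented in $S$, put $\alpha_l=1$ for their representatives and $\alpha_l=0$ otherwise. The difference in (5) then vanishes for $\widetilde A$, so (5) holds for $A$. This includes rows in no block.

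In the only other case, $x$ is the first pure row of a new block. The pure columns of this block and of the represented blocks show that, for all $\alpha\ge0$,

$$\Big\|\widetilde A(x,:)-\sum_l\alpha_l\widetilde A(l,:)\Big\|_1\ge c\,\Big(1+\sum_l\alpha_l\Big).$$

The errors lower this by at most $d(1+\sum_l\alpha_l)$. Since $c-d>d$, the test (5) fails and $x$ is appended.

The second statement was shown in section 2.2.2. □

Singular values do not reach this threshold either. Comparing $J_{r,c}$ with the error pattern $J_{d,d}$ shows that, even for wide blocks, every preset MINVALUE fails once $d\ge\sqrt{rc}$.

### 3.3 Recovery of all blocks

For $2d<r$, the blocks can be removed one at a time. The columns of `Chi1` and `Chi2` are the characteristic vectors of their row and column sets. Comparing neighbourhoods, as in the second step, is familiar from min-max correlation clustering [6].

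```
function [Chi1, Chi2] = peelblocks(A, r, d)
    Chi1 = [];  Chi2 = [];
    while any(sum(A,2) > d)
        % 1. rows of weight > d, lightest first
        [w, ind] = sort(sum(A,2));  ind = ind(w > d);
        % 2. keep those close to the lightest one
        ind = ind(sum(abs(A(ind,:) - A(ind(1),:)), 2) <= 2*d);
        % 3. read off one block and remove it
        Q = sum(A(ind(1:r),:), 1) > d;
        P = sum(1 - A(:,Q), 2) <= d;
        A(P,Q) = 1 - A(P,Q);
        Chi1 = [Chi1, P];  Chi2 = [Chi2, Q'];
    end
```

**Theorem 3.4** *If $2d<r$, then* `peelblocks` *returns exactly the blocks of any given explanation of $A$. In particular, the explanation is unique.*

**Proof:** Since $r-d>d$, a row has weight greater than $d$ if and only if it lies in a block. A row in block $i$ and a further block has weight at least $|Q_i|+r-d>|Q_i|+d$. It is therefore heavier than every pure row of block $i$. So the lightest row $x$ in step 1 is pure, say $x\in R_i$.

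All rows of $R_i$ are within Hamming distance $2d$ of $x$. A row which lies in a block $j$ but not in block $i$ differs from $x$ in $\widetilde A$ on $C_i\cup C_j$. Its distance from $x$ in $A$ is thus at least $2r-2d>2d$. Hence step 2 keeps a subset of $P_i$ containing $R_i$, and its $r$ lightest members are pure.

On these $r$ rows, a column of $Q_i$ has at least $r-d>d$ ones, and any other column has at most $d$. So $Q=Q_i$. A row of $P_i$ has at most $d$ zeros in $Q_i$, and any other row has at least $r-d>d$ zeros in $C_i$. So $P=P_i$.

Flipping $P_i\times Q_i$ in both $A$ and $\widetilde A$ preserves their distance and deletes block $i$. The other cores can only grow, and induction applies. □

This was the last missing part of Theorem 1.1.

## 4 Conclusion

We have determined how many errors per row and column a system of edge-disjoint bi-cliques with private cores can absorb.

- First, Weber's condition $2d<\sqrt{rc}$ is exactly optimal for a preset MINVALUE. As $c\to\infty$, it is asymptotically optimal for every function of the singular values.
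- Second, the data carry more information. The exact condition for the number of clusters is $2d<(r+c)/2$. It becomes $2d<c$ if the cores are known to have a common orientation, or if a factor 2 is acceptable.
- Third, polynomial-time routines attain the exact thresholds for recovering all blocks and for counting blocks of a common orientation. For mixed orientations they reach at least four fifths of the threshold, and asymptotically all of it as $c/r\to\infty$.

One algorithmic question remains. In the range $\max(c/4,\sqrt{rc}/2)\le d<(r+c)/4$, the number of clusters is determined, but we do not know whether it can be computed in polynomial time.

## References

[1] B.P.W. Ames and S.A. Vavasis. Nuclear norm minimization for the planted clique and biclique problems. *Math. Program.*, 129:69–89, 2011.

[2] S. Arora, R. Ge, R. Kannan, and A. Moitra. Computing a nonnegative matrix factorization – provably. *Proc. 44th ACM Symposium on Theory of Computing*, 2012.

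[3] R. Belohlavek and M. Trnecka. From-below approximations in Boolean matrix factorization: Geometry and new algorithm. *J. Comput. System Sci.*, 81:1678–1697, 2015.

[4] V. Chandrasekaran, S. Sanghavi, P.A. Parrilo, and A.S. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.*, 21:572–596, 2011.

[5] N. Gillis and S.A. Vavasis. Fast and robust recursive algorithms for separable nonnegative matrix factorization. *IEEE Trans. Pattern Anal. Mach. Intell.*, 36:698–714, 2014.

[6] H. Heidrich, J. Irmai, and B. Andres. A 4-approximation algorithm for min max correlation clustering. *Proc. AISTATS*, 2024.

[7] D. Hsu, S.M. Kakade, and T. Zhang. Robust matrix decomposition with sparse corruptions. *IEEE Trans. Inform. Theory*, 57:7221–7234, 2011.

[8] D. König. Über Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre. *Math. Ann.*, 77:453–465, 1916.

[9] X. Mao, P. Sarkar, and D. Chakrabarti. Estimating mixed memberships with sharp eigenvector deviations. *J. Amer. Statist. Assoc.*, 116:1928–1940, 2021.

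[10] G.J. Puleo and O. Milenkovic. Correlation clustering and biclustering with locally bounded errors. *IEEE Trans. Inform. Theory*, 64:4105–4119, 2018.

[11] M. Weber. Clustering by using a simplex structure. ZIB-Report 04-03, Zuse Institute Berlin, 2004.
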